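# A Short Proof of the Limit Theorem for Frequency Move-to-Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequency move-to-set (FM2S) is a rule of Vojnović, Cruise, Gunawardena, and Marbach for suggesting popular items to users who tend to imitate the suggestions. Assuming a stationary regime, they determined which items the rule suggests, how often, and with what precision. We prove their theorem by bounding the growth of one weighted sum of squares. The proof uses no Markov chain theory and treats all popularity distributions at once. It needs no stationarity assumption and gives an explicit rate of convergence. The same computation settles a question on positive recurrence that they left open.

**Index Terms**—Popularity bias, suggestion rule, frequency move-to-set, quadratic drift, approachability.

## 1 Introduction

We study a system that shows each user a short list of items and revises the list according to what the user selects. Users favor what they are shown, so a system that lists the most often selected items may keep listing the wrong ones. The rule FM2S of Vojnović et al. [9] avoids this by counting a selection only when the item was not on the list.

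Our subject is Theorem 5 of [9]. Of the five theorems in that paper we take it as the main one, since it describes the final and most precise of the proposed rules and has the most involved proof. It states that FM2S concentrates on an initial segment of the true ranking, and it gives the frequency of each item in closed form. Our aim is a proof that rests only on the fact that the suggested items have the largest counters.

Section 2 gives the model, Section 3 outlines the results, and Section 4 reviews earlier work. The algorithm is recalled in Section 5, and the theorems are stated in Section 6 and illustrated in Section 7. Proofs are in the Appendix, where Section A.1 contains the entire proof of the main theorem.

## 2 Problem Formulation

### 2.1 Items and Suggestions

Items $1,\dots,c$ have true popularities $r_1\ge\dots\ge r_c>0$, which sum to 1. After $t$ selections the system holds a set $S(t)$ of $s$ items, $1\le s\le c$, which it suggests to the next user. Put
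$$X_i(t)=1_{i\in S(t)},\qquad f_i(t)=\frac1t\sum_{\tau=0}^{t-1}X_i(\tau).$$
Thus $f_i(t)$ is the fraction of the first $t$ users who were shown item $i$. With $v=\max\{i: r_i\ge r_s\}$, the precision of a suggestion set is
$$\mathrm{prec}(S)=\frac{|S\cap\{1,\dots,v\}|}{s}.$$
We write $H_i=1/r_1+\dots+1/r_i$, so that $h_i(r)=i/H_i$ is the harmonic mean of $r_1,\dots,r_i$.

### 2.2 User's Choice Model

Fix an imitation probability $p\in[0,1)$ and let $q=1-p$. Given the past, a user samples an item from $r$ with probability $q$, and otherwise samples from $r$ conditioned on the suggestion set. In particular, an item $i$ that is not suggested is selected with probability $qr_i$.

A constant $p$ is the setting of [9, Theorem 5], whose proof omits the factor $q$ because it only rescales time. The formulas of that theorem do not extend to an imitation probability $p_S$ that depends on the set. For $c=2$ and $s=1$, the two counters defined in Section 5 differ by at most one, so the long-run frequencies obey $(1-p_{\{2\}})r_1s_2=(1-p_{\{1\}})r_2s_1$. The asserted values $s_i=r_i$ satisfy this only if $p_{\{1\}}=p_{\{2\}}$.

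## 3 Summary of Results

We first prove all three parts of [9, Theorem 5]. The asserted frequencies prescribe a speed for each counter. We measure the squared distance between the counters and a point that moves at these speeds, giving coordinate $i$ the weight $1/r_i$. In the expected one-step change of this quantity, the linear term is a sum of nonpositive numbers. The distance is therefore of order at most $\sqrt t$, and the expected frequencies converge at rate $1/\sqrt t$.

We then give two complements, neither of which is used for the main theorem. The frequencies converge almost surely, and the necessary condition for positive recurrence found in [9] is also sufficient.

## 4 Related Work

The algorithm, the formulas (3)–(5) below, and the observation that all competing items have the same value of $r_i(1-s_i)$ are due to Vojnović et al. [9]. Theirs is the only earlier proof known to us. It writes out the transitions of a Markov chain of counter gaps and obtains balance equations from ergodicity when that chain is positive recurrent. For the other case it postulates a positive recurrent subsystem, which it identifies through two further lemmas and an argument by contradiction. We replace the chain, the case distinction, and the identification of the subsystem by one inequality, (9).

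The method behind that inequality is classical. Controlling a squared distance through the sign of its cross term is the argument of Blackwell's approachability theorem [1]. It also underlies the analysis of max-weight scheduling by Tassiulas and Ephremides [8]; see Neely [7] for time averages, and Walton and Xu [10] for the link between the two subjects. Closest in spirit are the largest-debt-first policies of Hou et al. [6], which compare counters with linear targets. Our contribution is to recognize that FM2S can be analyzed in this way, although it does not know its targets and some of its counters fall behind forever. We invoke no theorem from these works.

For positive recurrence we use Foster's criterion [3] with the distance to a line, a device familiar from state-space collapse (Eryilmaz and Srikant [2]). Finally, the companion rule M2S of [9] is the random replacement rule for caches, whose product-form equilibrium is classical [5], [4]. We do not revisit it.

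## 5 Algorithm

FM2S keeps an integer counter $W_i$ for each item. Its standard start has all counters equal to zero and an arbitrary set $S$ of size $s$.

> **FM2S.** When a user selects an item $i\notin S$:
> 1. Increase $W_i$ by one.
> 2. If some $j\in S$ now has $W_j<W_i$, choose such a $j$ uniformly at random and replace it by $i$.
>
> Selecting an item of $S$ changes nothing.

Let $\mathbb E_t$ denote expectation given the history up to time $t$. The increment $\xi_i=W_i(t+1)-W_i(t)$ satisfies
$$\xi_i\in\{0,1\},\qquad \mathbb E_t\,\xi_i=qr_i(1-X_i(t)).\tag{1}$$

Call a state $(W,S)$, with $W\in\mathbb Z^c$, *ordered* if
$$W_j\ge W_k\quad\text{for all } j\in S,\ k\notin S.\tag{2}$$
The standard start is ordered, and we will see that every update preserves this property. Subtracting the same integer from all counters affects neither (2) nor the evolution of $S$. As in [9], a stationary regime refers to the state with counters measured relative to $Z=\min_{j\in S}W_j$.

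## 6 Analytical Results

### 6.1 Limit Frequencies

Let $c'$ be the largest $i\in\{s,\dots,c\}$ such that
$$r_i>\Big(1-\frac si\Big)h_i(r).\tag{3}$$
It exists because $i=s$ qualifies. Define
$$\lambda=\Big(1-\frac s{c'}\Big)h_{c'}(r),\qquad
s_i=\begin{cases}1-\lambda/r_i,& i\le c',\\ 0,& i>c'.\end{cases}\tag{4}$$

**Theorem 1.** *Start FM2S from any ordered state, possibly random.*

1. ***Competing set.*** *The limit of $\mathbb E f_i(t)$ exists for every item $i$, and is positive exactly when $i\le c'$.*
2. ***Suggestion frequencies.*** *This limit equals $s_i$.*
3. ***Precision.*** *The time average of $\mathbb E\,\mathrm{prec}(S(t))$ converges to*
$$\frac vs\left(1-\Big(1-\frac s{c'}\Big)\frac{h_{c'}(r)}{h_v(r)}\right).\tag{5}$$

*In a stationary regime, $\Pr(i\in S(t))=s_i$ and $\mathbb E\,\mathrm{prec}(S(t))$ equals (5) for every $t$. More generally, these are the limits of the two quantities whenever they converge. From the standard start, for all $t\ge1$,*
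$$|\mathbb E f_i(t)-s_i|\le\sqrt{\frac{2c}{qr_it}}.\tag{6}$$

**Proof.** See Section A.1. □

The statement about a stationary regime is [9, Theorem 5]. The time averages converge whether or not such a regime exists. The bound (6) is uniform in the gaps between popularities, and it covers ties and the boundary case $r_{c'+1}=\lambda$.

### 6.2 Sample Paths and Recurrence

Let $\Phi=\big((W_i-Z)_{i\le c},S\big)$, viewed as a Markov chain on the states reachable from standard starts.

**Theorem 2.** *From a standard start, the following hold.*

1. ***Sample paths.*** *Almost surely, $f_i(t)\to s_i$ for every $i$.*
2. ***Recurrence.*** *If $c'=c$, that is, if $r_c>(c-s)/H_c$, then $\Phi$ is irreducible and positive recurrent.*

**Proof.** See Section A.2. □

The condition in item 2 was shown to be necessary in [9, Lemma 2]. Its sufficiency was conjectured in [9, Remark 2], where Lyapunov methods were suggested.

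## 7 Numerical Example

For $r=(0.4,0.3,0.2,0.1)$, the formulas give the following values.

| $s$ | $c'$ | $\lambda$ | $(s_1,s_2,s_3,s_4)$ | Precision |
|---|---|---|---|---|
| 1 | 3 | $12/65$ | $(7,5,1,0)/13$ | $7/13$ |
| 2 | 4 | $12/125$ | $(19,17,13,1)/25$ | $18/25$ |

Counter $i$ advances at the long-run speed $q\min(r_i,\lambda)$. In the first row $r_4<\lambda$, so item 4 cannot keep up with the others. In the second row all four counters advance together.

## 8 Concluding Remarks

The proof of Theorem 1 uses only (1) and (2). Its conclusions therefore hold for any rule that keeps these counters and suggests $s$ items with the largest values, however ties are broken. We have not addressed whether the raw selection counts under FM2S recover the true ranking, which [9] also leaves open.

## Appendix

### A.1 Proof of Theorem 1

**The state remains ordered.** Suppose that (2) holds and that an item $i\notin S$ with counter $w$ is selected. If all counters in $S$ are at least $w+1$, then $S$ is unchanged and (2) persists. Otherwise the smallest counter in $S$ equals $w$, and $i$ replaces an item with that counter. Afterwards all counters in $S$ are at least $w$ and all others are at most $w$, so (2) holds again.

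**The target frequencies.** Condition (3) reads $r_iH_i>i-s$, and $\lambda=(c'-s)/H_{c'}$. Hence $r_{c'}>\lambda\ge0$. If $c'<c$, the failure of (3) at $c'+1$ reads $r_{c'+1}H_{c'}+1\le c'+1-s$, that is, $r_{c'+1}\le\lambda$. It follows that $s_i\in[0,1]$, that $s_i>0$ exactly when $i\le c'$, and that
$$\sum_i s_i=c'-\lambda H_{c'}=s,\qquad m_i:=r_i(1-s_i)=\min(r_i,\lambda).\tag{7}$$

**The sum of squares.** Take a deterministic initial state for now, and put
$$Y_i(t)=W_i(t)-qm_it,\qquad Q(t)=\sum_i\frac{Y_i(t)^2}{r_i}.$$
We omit the argument $t$ where it is clear. By (1), the increment $\Delta_i=\xi_i-qm_i$ of $Y_i$ satisfies
$$\mathbb E_t\Delta_i=qr_i(s_i-X_i),\qquad \mathbb E_t\Delta_i^2\le \mathbb E_t\,\xi_i+(qm_i)^2\le2qr_i.\tag{8}$$

Since $\sum_i(s_i-X_i)=0$, we may subtract $Z-q\lambda t$ from every $Y_i$ in the following sum:
$$\sum_iY_i(s_i-X_i)=\sum_i(W_i-Z)(s_i-X_i)+qt\sum_i(\lambda-m_i)(s_i-X_i)\le0.\tag{9}$$
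The inequality holds term by term. In the first sum, a suggested item has $W_i\ge Z$ and $s_i-X_i\le0$, while any other item has $W_i\le Z$ by (2), and $s_i-X_i\ge0$. In the second sum, $\lambda-m_i$ is nonnegative, and it is zero unless $s_i=0$.

Expanding the squares and using (8) and (9), we get
$$\mathbb E_tQ(t+1)-Q(t)=2q\sum_iY_i(s_i-X_i)+\sum_i\frac{\mathbb E_t\Delta_i^2}{r_i}\le2qc.$$
Therefore
$$\big(\mathbb EY_i(t)\big)^2\le r_i\,\mathbb EQ(t)\le r_i\big(Q(0)+2qct\big).\tag{10}$$

**Items 1 and 2.** Taking expectations in the first identity of (8) and summing over time gives
$$\mathbb EY_i(t)-Y_i(0)=qr_it\,\big(s_i-\mathbb Ef_i(t)\big).$$
The left side is $O(\sqrt t)$ by (10), so $\mathbb Ef_i(t)\to s_i$. For the standard start, $Y_i(0)=Q(0)=0$ and we obtain (6). For a random initial state, condition on that state and use bounded convergence, as $0\le f_i\le1$.

**Item 3.** We have $r_v=r_s\ge r_{c'}>\lambda$, so $v\le c'$. The time average of the expected precision is thus
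$$\frac1s\sum_{i\le v}\mathbb Ef_i(t)\ \longrightarrow\ \frac1s\sum_{i\le v}\Big(1-\frac\lambda{r_i}\Big)=\frac vs\Big(1-\frac{\lambda}{h_v(r)}\Big),$$
which is (5).

Finally, a constant or convergent sequence has the same limit as its time averages. Applied to $\Pr(i\in S(t))$ and $\mathbb E\,\mathrm{prec}(S(t))$, this gives the remaining assertions. □

### A.2 Proof of Theorem 2

**Item 1.** By (8), the process $Y_i(t)-qr_it(s_i-f_i(t))$ is a martingale that starts at zero and has bounded increments. Its second moment is therefore $O(t)$. By (10), $\mathbb EY_i(t)^2\le r_i\,\mathbb EQ(t)=O(t)$ as well. Hence $\mathbb E(f_i(t)-s_i)^2=O(1/t)$.

It follows that $\sum_n(f_i(n^2)-s_i)^2$ has finite mean, so $f_i(n^2)\to s_i$ almost surely. The full sequence converges because $tf_i(t)$ is nondecreasing and $(n+1)^2/n^2\to1$.

**Item 2.** For $s=c$ the chain has a single state, so let $s<c$.

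We first check irreducibility. Call a state *level* if all its counters are equal. By (2), some item with the smallest counter lies outside $S$. In a state that is not level, selecting this item reduces $\sum_i(\max_jW_j-W_i)$ by one. So every state leads to a level state.

Next, take a level state with $S=\{j_1,\dots,j_s\}$, and let $i\notin S$. With positive probability, the next selections are $i,j_1,\dots,j_{s-1}$, and they evict $j_1,\dots,j_s$ in that order. Selecting each unsuggested item once then gives the level state with set $(S\setminus\{j_s\})\cup\{i\}$. Thus all level states communicate. Every state is by definition reachable from one of them, so $\Phi$ is irreducible.

Foster's criterion [3] states that an irreducible chain on a countable set is positive recurrent if some nonnegative function has an expected one-step change that is finite everywhere and at most $-1$ outside a finite set. We apply it to
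$$L=\min_{x\in\mathbb R}\sum_i\frac{(W_i-x)^2}{r_i},$$
which is a function of $\Phi$.

Since $c'=c>s$, we have $m_i=\lambda$ for all $i$, and $\delta:=\min_i\min(s_i,1-s_i)>0$. Let $x$ attain the minimum at time $t$, and bound $L(t+1)$ using the value $x+q\lambda$. Then (8) gives
$$\mathbb E_tL(t+1)-L(t)\le2q\sum_i(W_i-x)(s_i-X_i)+2qc\le-2q\delta\sum_i|W_i-Z|+2qc.$$
For the last step, we replaced $x$ by $Z$ and used the signs found in (9), together with $|s_i-X_i|\ge\delta$. The right side is at most $-1$ for all but finitely many states. □

## References

[1] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific J. Math.*, vol. 6, no. 1, pp. 1-8, 1956.

[2] A. Eryilmaz and R. Srikant, "Asymptotically Tight Steady-State Queue Length Bounds Implied by Drift Conditions," *Queueing Systems*, vol. 72, pp. 311-359, 2012.

[3] F.G. Foster, "On the Stochastic Matrices Associated with Certain Queuing Processes," *Annals of Math. Statistics*, vol. 24, no. 3, pp. 355-360, 1953.

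[4] M. Gallo, B. Kauffmann, L. Muscariello, A. Simonian, and C. Tanguy, "Performance Evaluation of the Random Replacement Policy for Networks of Caches," arXiv:1202.4880, 2012.

[5] E. Gelenbe, "A Unified Approach to the Evaluation of a Class of Replacement Algorithms," *IEEE Trans. Computers*, vol. 22, no. 6, pp. 611-618, 1973.

[6] I-H. Hou, V. Borkar, and P.R. Kumar, "A Theory of QoS for Wireless," *Proc. IEEE INFOCOM*, 2009.

[7] M.J. Neely, "Stability and Probability 1 Convergence for Queueing Networks via Lyapunov Optimization," *J. Applied Math.*, article 831909, 2012.

[8] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, pp. 1936-1948, 1992.

[9] M. Vojnović, J. Cruise, D. Gunawardena, and P. Marbach, "Ranking and Suggesting Popular Items," *IEEE Trans. Knowledge and Data Eng.*, 2009, doi:10.1109/TKDE.2009.34.

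[10] N. Walton and K. Xu, "Learning and Information in Stochastic Networks and Queues," arXiv:2105.08769, 2021.
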